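# The Price of Small Layers in Symplectic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P-SympNets of Tapley (2024) reproduce short-time linear flows with a depth proportional to the dimension, and they are interpreted by adding up the Hamiltonians of their near-identity layers. We determine how far these two features extend to nonlinear systems as the time step $h$ tends to zero. Suppose that the layers, together with their derivatives, differ from the identity by $O(h^\gamma)$, where $0<\gamma\le1$, and let $m=\lfloor 1/\gamma\rfloor$. For a polynomial Hamiltonian of $N>2r$ identical particles, with bounded degree and interaction order $r\ge1$, the least depth that meets a sufficiently small tolerance is of order $N^{\lceil r/m\rceil}$. The lower bound allows arbitrary directions and smooth ridge profiles. The upper bound is attained by P-SympNets to any fixed order in $h$. For the Hamiltonian $q_1\cdots q_n$, the least depth is $2^{n/m}$ up to a factor $O_m(n)$. For every smooth Hamiltonian with polynomially bounded derivatives, the least depth equals, up to a factor depending only on $m$, the least depth at which $m$ terms of the Baker–Campbell–Hausdorff series identify the Hamiltonian.

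**Keywords:** Symplectic Neural Networks; Ridge Functions; Depth Lower Bounds; Backward Error Analysis; Symbolic Regression.

## 1 Introduction

A symplectic neural network (SympNet) models the time-$h$ map of a Hamiltonian system by composing simple maps that are exactly symplectic. One would like such a model to have few layers. One would also like its layers to be close to the identity, so that a Hamiltonian can be read off from the weights. This paper shows that the two aims compete, and quantifies the trade-off.

Write $x=(p,q)\in\mathbb R^{2n}$, let $X_H=J\nabla H=(-\partial_qH,\partial_pH)$, and let $\phi^H_t$ be the flow of $X_H$. We study *ridge SympNets* of depth $k$,

$$\Phi=\phi^{A_k}_1\circ\dots\circ\phi^{A_1}_1,\qquad A_i(x)=\alpha_i(w_i^Tx),\qquad \phi_1^{A_i}(x)=x+\alpha_i'(w_i^Tx)\,Jw_i,\tag{1}$$

with unit *directions* $w_i$ and univariate *profiles* $\alpha_i$. Tapley (2024), who writes $A_i=h\bar H_i$, calls them P-SympNets when the profiles are polynomials and R-SympNets when they are neural networks. That paper proves universality and gives a representation of short-time linear flows with $2n$ layers. It also recovers $H$ from the *inverse modified Hamiltonian* $\sum_i\bar H_i$ by adding terms of the Baker–Campbell–Hausdorff (BCH) series.

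We ask whether a depth proportional to the dimension remains possible for nonlinear systems. The answer depends on the size $h^\gamma$ of the layers through the integer $m=\lfloor1/\gamma\rfloor$. Our results, which concern small time steps and small tolerances, are as follows.

- Allowing layers of size $h^\gamma$ is equivalent, up to a constant factor in depth, to allowing $m$ terms of the BCH series (Theorem 3).
- For polynomial Hamiltonians of $N$ identical particles, with bounded degree and interaction order $r\ge1$, the optimal depth is $\Theta(N^{\lceil r/m\rceil})$ (Theorem 5). Linear depth is therefore possible exactly when $\gamma\le1/r$.
- For a fixed interaction and $1/(m+1)<\gamma<1/m$, the same law holds as soon as $h$ is polynomially small in $N$ (Theorem 6).
- For $H=q_1\cdots q_n$, each value of $m$ gives an exponentially different depth (Theorem 7).

### 1.1 Previous Work and Motivation

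The density theorems of Turaev (2002), Jin et al. (2020), Berger and Turaev (2022) and Tapley (2024) do not determine the necessary depth. The linear case is classical: a quadratic ridge layer is a transvection, and $2n+1$ transvections suffice for any real symplectic matrix (Dieudonné, 1955). McLachlan and Quispel (2004) split polynomial vector fields into shears, which corresponds to $\gamma=1$. More recently, He (2026) reports experiments in which the number and type of symplectic layers matter more than their width. Elbrächter and Petersen (2026) separate compositions from sums for ReLU networks.

A toy example shows why the size of the layers matters. Let $n\ge3$ and

$$G=q_2^2+\dots+q_n^2,\qquad P=p_1G,\qquad Q=q_1G.$$

The Poisson bracket of $P$ and $Q$ is $G^2$, which commutes with both. Hence

$$\phi^{G^2}_h=\phi^Q_{-\sqrt h}\circ\phi^P_{-\sqrt h}\circ\phi^Q_{\sqrt h}\circ\phi^P_{\sqrt h}.$$

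Since $6zy^2=(z+y)^3+(z-y)^3-2z^3$, each of $P$ and $Q$ is a sum of $2n-1$ commuting ridge cubics. So $8n-4$ cubic layers of size $\sqrt h$ represent this quartic flow exactly. The layers tend to the identity, yet their inverse modified Hamiltonian is zero. With layers of size $h^\gamma$ for any $\gamma>1/2$, at least $\binom{n-1}{2}$ layers are needed (Appendix D).

Several of our tools are known.

- Multiplying by means of commutators is the idea of Ben-Or and Cleve (1992), Lloyd and Braunstein (1999) and Wang et al. (2001). Berger and Turaev (2022) use commutators of shears to prove density.
- The scale $h^{1/m}$ for brackets of length $m$ is that of the ball–box theorem (Nagel et al., 1985). High-order formulas for brackets appear in Jean and Koseleff (1997) and Childs and Wiebe (2013).
- Annihilating ridge functions by differential operators goes back to Diaconis and Shahshahani (1984) and Lin and Pinkus (1993).
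- Counting partial derivatives is the method of Sylvester and of Nisan and Wigderson (1996). For $m=1$, our count is the usual catalecticant bound on Waring rank (Landsberg and Teitler, 2010).

To our knowledge, matching bounds on the depth of the composition (1) at each layer size are new.

Section 2 relates layer size to backward error analysis. Section 3 states the depth bounds, and Section 4 applies them to symbolic regression. The proofs are in the appendices.

## 2 Layer Size and Depth

Throughout, Hamiltonians and profiles are *tempered*: they are smooth, and each derivative grows at most polynomially. For a family of functions, $F_h=O(\delta_h)$ means that each derivative, including $F_h$ itself, is bounded by $C\delta_h(1+|x|)^C$ with $C$ independent of $h$.

The data distribution $\mu$ is either uniform on the cube $[-\frac12,\frac12]^{2n}$, as in Tapley (2024), or standard Gaussian. We write $\|\cdot\|$ for the norm of $L^2(\mu)$.

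### 2.1 Backward Error Analysis

Let $L_F=X_F\cdot\nabla$, and fix the sign of the Poisson bracket by $\{F,G\}=L_FG$. Then $[L_F,L_G]=L_{\{F,G\}}$ and $\{p_1,G\}=\partial_{q_1}G$.

For the network (1), put $\Phi(s)=\phi_s^{A_k}\circ\dots\circ\phi_s^{A_1}$. This map and its inverse are ridge SympNets of depth $k$. As a formal series in $s$, pullback by $\Phi(s)$ is the operator

$$e^{sL_{A_1}}\cdots e^{sL_{A_k}}=\exp\Big(\sum_{j\ge1}s^jL_{Z_j}\Big),\tag{2}$$

where the *BCH term* $Z_j$ is a linear combination of brackets of length $j$ in the $A_i$. The first $m$ terms give

$$\mathcal B^{m-1}=\frac{Z_1+\dots+Z_m}{h}=\sum_i\bar H_i+\frac h2\sum_{i<j}\{\bar H_i,\bar H_j\}+\cdots.$$

This is the backward error expansion that Tapley (2024) uses for symbolic regression, with all terms of order $h^m$ and higher discarded.

### 2.2 Two Notions of Optimal Depth

**Definition 1 (Depth at layer size $h^\gamma$).** Let $0<\gamma\le1$. Consider families $(\Phi_h)$, defined for small $h>0$, of ridge SympNets of a fixed depth $k$. The directions and profiles may depend arbitrarily on $h$. The family has *layers of size $h^\gamma$* if $\alpha_i'=O(h^\gamma)$ for every $i$. Its *error* is

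$$\mathcal E=\limsup_{h\to0}\big\|h^{-1}(\Phi_h-\mathrm{id})-X_H\big\|.$$

We denote by $K_\gamma(H,\epsilon)$ the least depth of such a family with $\mathcal E<\epsilon$.

On the cube, $\mathcal E=\limsup h^{-1}\|\Phi_h-\phi^H_h\|$, the root mean square loss per unit time. For P-SympNets of fixed degree, the size condition says that the coefficients of the $\alpha_i'$ are $O(h^\gamma)$. The implied constants may depend on $H$ and $n$.

On the cube, the profiles can be cut off outside a bounded interval without changing the network for small $h$. The lower bounds then need the size condition only on that interval, and they allow the degree or width to grow as $h\to0$.

**Definition 2 (Regression depth).** We denote by $B_m(H,\epsilon)$ the least depth of a ridge SympNet, with layers of any size, such that $\|\nabla\mathcal B^{m-1}-\nabla H\|<\epsilon$ for some $h>0$.

**Theorem 3 (Size and regression order).** For each $m\ge1$ there is a constant $C_m$ such that, for every $n$, every tempered $H$, every $\epsilon>0$ and every $\gamma$ with $\lfloor1/\gamma\rfloor=m$,

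$$B_m(H,\epsilon)\le K_\gamma(H,\epsilon)\le C_m\,B_m(H,\epsilon).$$

The proof is in Appendix A. Thus, up to dimension-free factors, the optimal depth is a step function of $\gamma$. It can jump only at $\frac12,\frac13,\frac14,\dots$

## 3 The Optimal Depth of Symplectic Neural Networks

### 3.1 Systems of Identical Particles

Consider $N$ particles with phase space coordinates $z_1,\dots,z_N\in\mathbb R^{2\nu}$, so that $n=\nu N$.

**Definition 4 (Interaction order).** A *particle Hamiltonian* is a function

$$H=U(u,y),\qquad u=\frac1{\sqrt N}\sum_{i=1}^Nz_i,\qquad y=\frac1{\sqrt N}\sum_{i=1}^Nf(z_i).$$

Here $U$ is a polynomial, and $f$ is a vector of polynomials that are linearly independent modulo affine functions. The *interaction order* $r$ is the degree of $U$ in $y$.

Power sums generate the polynomials that are invariant under permutations of the particles. So every invariant polynomial of degree at most $d$ has this form, with $\deg U\le d$ and with $f$ the list of monomials of degrees $2,\dots,d$. For example,

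$$H=\frac12\sum_i|p_i|^2+\sum_{i<j}W(q_i-q_j)$$

has $r=2$ for every even polynomial $W$ of degree at least four. The Hamiltonian $\frac12|p|^2+|q|^{2r}$ has interaction order $r$. We omit the case $r=0$, in which $H$ depends on only $2\nu$ linear forms.

**Theorem 5 (Optimal depth).** Let $H$ be a particle Hamiltonian with $\deg U,\deg f\le d$, interaction order $r\ge1$ and $N>2r$. There is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, all $0<\gamma\le1$ and $m=\lfloor1/\gamma\rfloor$,

$$\tfrac12(6\nu r)^{-r}\,N^{\lceil r/m\rceil}\le B_m(H,\epsilon)\le K_\gamma(H,\epsilon)\le C(\nu,d,m)\,N^{\lceil r/m\rceil}.\tag{3}$$

The following also hold.

1. For each integer $\lambda\ge2$, there are P-SympNets with layers of size $h^{1/m}$ whose distance from $\phi^H_h$ is $O(h^\lambda)$ on compact sets. Their depth is at most $C(\nu,d,m,\lambda)N^{\lceil r/m\rceil}$, and their degree is bounded in terms of $d$ and $m$.
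2. Suppose that $U$ and $f$ do not depend on $N$. On the cube, one can take $\epsilon_0=N^{-C}$ with $C$ independent of $N$. For Gaussian data, one can take $\epsilon_0$ independent of $N$.

The proof is in Appendix B. In the Gaussian case of part 2, $\|X_H\|$ stays bounded if $f$ has mean zero, because $y$ then has bounded moments. The lower bound in that case holds at a fixed relative error.

The table lists the order of the optimal depth in the first cases.

| | $\frac12<\gamma\le1$ | $\frac13<\gamma\le\frac12$ | $\frac14<\gamma\le\frac13$ | $0<\gamma\le\frac14$ |
|---|---|---|---|---|
| $r=1$ | $N$ | $N$ | $N$ | $N$ |
| $r=2$ | $N^2$ | $N$ | $N$ | $N$ |
| $r=3$ | $N^3$ | $N^2$ | $N$ | $N$ |
| $r=4$ | $N^4$ | $N^2$ | $N^2$ | $N$ |

### 3.2 Finite Time Steps

Definition 1 lets $h\to0$ at fixed $N$. The next result concerns a single network at a single time step. Given $m$, define the *total size* of (1) by

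$$\ell(\Phi)=\sum_{i=1}^k\ell_i,\qquad \ell_i=\max_{1\le j\le m+2}\ \sup_{|t|\le\sqrt n+1}|\alpha_i^{(j)}(t)|.$$

Splitting a layer into smaller copies does not change this quantity.

**Theorem 6 (Finite time steps).** Let $\mu$ be uniform on the cube. Fix $U$ and $f$ with $r\ge1$, and fix $m\ge1$ and $\gamma$ with $1/(m+1)<\gamma<1/m$. There are constants $C_0,C_1$ with the following property. For all $N>2r$ and $0<h\le N^{-C_1}$, the least depth of a ridge SympNet satisfying

$$\ell(\Phi)\le h^\gamma,\qquad \|\Phi-\phi_h^H\|\le N^{-C_0}h$$

lies between the two outer bounds in (3).

The proof is in Appendix C.

### 3.3 An Exponential Hierarchy

When the degree of $H$ grows with the dimension, the jumps can be exponential.

**Theorem 7 (Exponential hierarchy).** Let $H=q_1q_2\cdots q_n$ with $n\ge2$, let $0<\gamma\le1$, and put $m=\lfloor1/\gamma\rfloor$. For Gaussian data and every relative tolerance $0<\eta<1$,

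$$\frac{(1-\eta^2)^{1/m}}{n+1}\,2^{n/m}\le K_\gamma\big(H,\eta\|X_H\|\big)\le C(m)\,2^{n/m}.$$

On the cube, $2^{n/m}/(n+1)\le K_\gamma(H,\epsilon)\le C(m)2^{n/m}$ for all $\epsilon>0$ that are sufficiently small in terms of $n$.

The proof is in Appendix D.

## 4 Limits of Symbolic Hamiltonian Regression

The lower bound on $B_m$ in (3) makes no assumption on the time step or on the size of the weights. It therefore applies to any trained network.

**Corollary 8.** Let $H$ and $\epsilon_0$ be as in Theorem 5. If a ridge SympNet has fewer than $\frac12(6\nu r)^{-r}N^{\lceil r/m\rceil}$ layers, then $\|\nabla\mathcal B^{m-1}-\nabla H\|\ge\epsilon_0$ for every $h>0$.

Taking $m=1$, the inverse modified Hamiltonian can identify $H$ only at depth of order $N^r$ or more. By contrast, Theorem 5 provides networks of depth $O(N)$ whose layers tend to the identity and whose predictions have any prescribed order of accuracy. For large $N$, every truncation of their BCH series with fewer than $r$ terms misses $H$ by at least $\epsilon_0$. So a small loss and near-identity layers together do not certify a low-order regression.

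## 5 Discussion and Conclusion

For identical particles with $r\ge2$, a depth proportional to the dimension requires layers of size about $h^{1/r}$. For pair interactions, the depth is quadratic in $N$ when $\gamma>1/2$ and linear when $\gamma\le1/2$. The effect is absent for chains of Fermi–Pasta–Ulam type, whose Hamiltonians are already sums of $O(n)$ ridge polynomials.

The results concern approximation, and they do not say whether training finds the shorter networks. The constants in the upper bounds have not been optimized. The lower bounds on $K_\gamma$ use control of higher derivatives of the profiles. This is automatic for small polynomials of fixed degree, but not for rapidly oscillating profiles. We do not know whether the same steps occur for $m\ge2$ when the layers are small only in the Lipschitz norm.

## Appendix A. Proof of Theorem 3

We need a weighted version of the standard product formulas for commutators.

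**Lemma 9 (Product formulas).** Let $Y_{l,j}$, for $1\le l\le t$ and $j\ge1$, be symbols of weight $j$. Let $\mathcal P$ be a Lie polynomial in these symbols, homogeneous of weight $m$, and let $T\ge m$. There is a finite list of triples $(l_i,c_i,\sigma_i)$, with $c_i\in\mathbb R$ and $\sigma_i=\pm1$, that depends only on $\mathcal P$ and $T$ and has the following property.

Let $\Phi_1,\dots,\Phi_t$ be any ridge SympNets. Let $F$ be obtained from $\mathcal P$ by replacing $Y_{l,j}$ with the $j$th BCH term $Z_{l,j}$ of $\Phi_l$. Then the composition $\Psi(s)$ of the maps $\Phi_{l_i}(c_is)^{\sigma_i}$ has the same Taylor expansion in $s$ as $\phi^F_{s^m}$, up to and including order $T$.

*Proof.* Let $\mathfrak g$ be the free real Lie algebra on the symbols, modulo terms of weight greater than $T$. It is finite dimensional and nilpotent, so the BCH product makes it a group. Put $\mathfrak g^1=\mathfrak g$ and $\mathfrak g^{j+1}=[\mathfrak g,\mathfrak g^j]$. Let $\Gamma$ be the subgroup generated by the elements

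$$g_l(c)=\sum_{j\le T}c^jY_{l,j},\qquad c\in\mathbb R.$$

Modulo $\mathfrak g^2$, the group law is addition. The map $(c_1,\dots,c_T)\mapsto\sum_i(c_i,c_i^2,\dots,c_i^T)$ has a nonzero Vandermonde Jacobian when the $c_i$ are distinct. So the image of $\Gamma$ in $\mathfrak g/\mathfrak g^2$ is a subgroup with nonempty interior, and hence is the whole space.

A nested group commutator of length $j$ equals the corresponding Lie bracket modulo $\mathfrak g^{j+1}$. The class of that bracket depends only on its entries modulo $\mathfrak g^2$. Therefore $\Gamma\cap\mathfrak g^j$ maps onto $\mathfrak g^j/\mathfrak g^{j+1}$ for every $j$. Descending induction on $j$ gives $\Gamma=\mathfrak g$.

In particular, $\mathcal P$ is a finite product of elements $g_l(c)^{\pm1}$. Substitute $s^jL_{Z_{l,j}}$ for $Y_{l,j}$ and work modulo $s^{T+1}$. By (2), the exponential of $g_l(c)$ becomes pullback by $\Phi_l(cs)$, and that of $\mathcal P$ becomes $e^{s^mL_F}$. Since pullback reverses composition, reversing the product gives the required list. ∎

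Ridge layers and their finite compositions are tempered in $(s,x)$ for bounded $s$. Taylor's theorem therefore gives, in the notation of Section 2,

$$\Psi(s)=\mathrm{id}+s^mX_F+O(s^{m+1}).\tag{4}$$

*Proof of Theorem 3.* We first show that $B_m\le K_\gamma$. Take a family with layers of size $\delta=h^\gamma$ and error $\mathcal E<\epsilon$. Since $\gamma(m+1)>1$, we have $\delta^{m+1}=o(h)$. Put $Z=Z_1+\dots+Z_m$, so that $X_Z=O(\delta)$.

Apply Taylor's theorem and (2) to the network with profiles $\alpha_i/\delta$, and evaluate at $s=\delta$. This gives

$$\Phi_h=\mathrm{id}+\sum_{j=1}^m\frac{L_Z^j\,\mathrm{id}}{j!}+O(\delta^{m+1})=\mathrm{id}+(I+E)X_Z+O(\delta^{m+1}),$$

where $E$ is the Jacobian matrix of $\sum_{j=2}^mL_Z^{j-1}\mathrm{id}/j!$.

We have $E=O(\delta)$, so $|E|\le\delta^{1/2}$ on a ball whose radius grows like a power of $1/\delta$. Outside this ball, a polynomially bounded function has $L^2(\mu)$ norm smaller than every power of $\delta$. Hence

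$$\|\Phi_h-\mathrm{id}-X_Z\|\le\delta^{1/2}\|X_Z\|+o(h).$$

Since $\|\Phi_h-\mathrm{id}\|=O(h)$, it follows that $\|X_Z\|=O(h)$, and then that the left side is $o(h)$. So $\|X_Z/h-X_H\|<\epsilon$ for small $h$. As $Z/h=\mathcal B^{m-1}$, this proves $B_m\le K_\gamma$.

Conversely, take a network of depth $k$ and $h_*>0$ such that $F=(Z_1+\dots+Z_m)/h_*$ satisfies $\|X_F-X_H\|<\epsilon$. For each $j\le m$, apply Lemma 9 with $t=1$, $\mathcal P=Y_{1,j}$ and $T=j$. Evaluate the resulting network at $s=(h/h_*)^{1/j}$. By (4), it equals

$$\mathrm{id}+(h/h_*)X_{Z_j}+O(h^{1+1/j}).$$

The composition of these $m$ networks is $\mathrm{id}+hX_F+O(h^{1+1/m})$, so its error is less than $\epsilon$. It has at most $C_mk$ layers, each of size $h^{1/m}\le h^\gamma$. ∎

## Appendix B. Proof of Theorem 5

### B.1 The Lower Bound

Call a vector field *$(k,m)$-sparse* if, for some vectors $w_1,\dots,w_k$, it is a finite sum of tempered fields, each depending on at most $m$ of the forms $w_i^Tx$.

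A bracket of $j$ ridge functions depends only on their $j$ linear forms. So for a network of depth $k$, the Hamiltonian vector field of $\mathcal B^{m-1}$ is $(k,m)$-sparse.

**Lemma 10 (Counting derivatives).** Let $Y$ be $(k,m)$-sparse and let $e\ge1$. The partial derivatives of $Y$ of order $e$ span a space of dimension at most

$$\min\big\{k\,(2n)^{e-\lceil e/m\rceil},\ k^m(e+1)^{m-1}\big\}.$$

*Proof.* Let $\theta$ be a homogeneous polynomial of degree $e$. If $\theta$ vanishes on the span of $w_{i_1},\dots,w_{i_m}$, then by the chain rule $\theta(\partial)$ annihilates every function of the corresponding forms. It therefore suffices to count linear conditions that force $\theta$ to vanish on all such spans.

There are $k^m$ tuples $(i_1,\dots,i_m)$. For each, the polynomial $\theta(\sum_jt_jw_{i_j})$ has at most $(e+1)^{m-1}$ coefficients. This gives the second bound.

For the first, put $a=\lceil e/m\rceil$ and view $\theta$ as a symmetric $e$-linear form. For each $i$, require that it vanish whenever $a$ of its arguments equal $w_i$. These are at most $k(2n)^{e-a}$ conditions in total. In every term of the multilinear expansion of $\theta(\sum_{j\le m}t_jw_{i_j})$, some vector occurs at least $a$ times. So every term vanishes. ∎

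The next lemma turns this count into a distance.

**Lemma 11.** Let $\theta_1,\dots,\theta_M$ be distinct products of $e$ distinct partial derivatives in an orthonormal coordinate system. Let $H$ be a polynomial of degree at most $D$. Let $Y$ be a tempered field such that $\theta_1Y,\dots,\theta_MY$ span a space of dimension $\rho$.

1. Let $\mu$ be Gaussian. If the fields $\theta_lX_H$ are orthogonal in $L^2(\mu)$, with norms at least $\kappa>0$, then
$$\|Y-X_H\|^2\ge(M-\rho)\,\kappa^2\Big/\binom{D-1}{e}.$$
2. Let $\mu$ be uniform, and let $\chi\ge0$ be smooth with compact support in the open cube. If the fields $\theta_lX_H$ are orthogonal in $L^2(\chi\,dx)$, with norms at least $\kappa>0$, and if $\rho<M$, then
$$\|Y-X_H\|\ge\frac{\kappa^2}{M\Lambda},\qquad\Lambda=\max_{l,l'}\|\theta_l(\chi\,\theta_{l'}X_H)\|.$$

*Proof.* For part 1, let $\Pi_j$ be the orthogonal projection onto polynomials of degree at most $j$. The Hermite expansion shows that $\partial\Pi_j=\Pi_{j-1}\partial$ on tempered functions. So the fields $\theta_l\Pi_{D-1}Y$ lie in a space $V$ of dimension at most $\rho$.

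Put $E=X_H-\Pi_{D-1}Y$, so that $\|E\|\le\|X_H-Y\|$. The squared norms of the projections onto $V$ of an orthonormal family add up to at most $\rho$. Hence

$$\sum_l\|\theta_lE\|^2\ge\sum_l\operatorname{dist}(\theta_lX_H,V)^2\ge(M-\rho)\kappa^2.$$

For $\theta=\prod_{i\in S}\partial_i$, the Hermite polynomial with multi-index $\beta$ is an eigenvector of $\theta^*\theta$ with eigenvalue $\prod_{i\in S}\beta_i$. Summing over all sets $S$ of size $e$ gives at most $\binom{|\beta|}{e}$. So $\sum_l\|\theta_lE\|^2\le\binom{D-1}{e}\|E\|^2$, which proves part 1.

For part 2, choose a relation $\sum_lb_l\theta_lY=0$ with $\max_l|b_l|=b_{l'}=1$. Orthogonality and integration by parts give

$$\kappa^2\le\int\chi\,\theta_{l'}X_H\cdot\sum_lb_l\theta_l(X_H-Y)\,dx\le M\Lambda\,\|X_H-Y\|.\qquad∎$$

**Lemma 12.** Under the assumptions of Theorem 5, there is $\epsilon_0>0$ with the following property. For all $k$ and $m$, if a $(k,m)$-sparse field $Y$ satisfies $\|Y-X_H\|<\epsilon_0$, then

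$$k\ge\tfrac12(6\nu r)^{-r}N^{\lceil r/m\rceil}.$$

For fixed $U$ and $f$, the number $\epsilon_0$ can be chosen as in part 2 of Theorem 5.

*Proof. Step 1: the operators.* Pair particle $2i-1$ with particle $2i$, for $i\le\lfloor N/2\rfloor$. For a coordinate $c\le2\nu$, put

$$\Delta_{i,c}=\frac{\partial_{z_{2i-1,c}}-\partial_{z_{2i,c}}}{\sqrt2},\qquad \xi_c(z,z')=\frac{\partial_cf(z)-\partial_cf(z')}{\sqrt2}.$$

The $\Delta_{i,c}$ are derivatives along orthonormal vectors. They satisfy $\Delta_{i,c}u=0$ and $\Delta_{i,c}y=N^{-1/2}\xi_c(z_{2i-1},z_{2i})$.

The values of the $\xi_c$ span the space of the variable $y$. Indeed, if $b$ is orthogonal to all of them, then $b^Tf$ is affine, so $b=0$.

Since $U$ has degree $r$ in $y$, the $r$-linear form $\partial_y^rU$ depends only on $u$ and is not identically zero. We can therefore fix $c_1,\dots,c_r$ such that

$$F(u,\zeta)=\partial_y^rU(u)\big[\xi_{c_1}(\zeta_1,\zeta_2),\dots,\xi_{c_r}(\zeta_{2r-1},\zeta_{2r})\big]$$

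is a nonzero polynomial. For a set $S=\{i_1<\dots<i_r\}$ of pairs, let $\theta_S=\prod_j\Delta_{i_j,c_j}$, and let $z_S$ list the $2r$ particles in these pairs. The factors of $\theta_S$ act on different particles, so

$$\theta_SH=N^{-r/2}F(u,z_S).$$

The number of such sets is $M=\binom{\lfloor N/2\rfloor}{r}\ge(N/3r)^r$.

*Step 2: orthogonality.* In the Gaussian case, we use the weight $\mu$. On the cube, we use $\chi(x)=\prod_j\chi_0(x_j)$, where $\chi_0\in C_c^\infty(-\frac12,\frac12)$ is even and satisfies

$$0\le\chi_0\le1,\qquad\int\chi_0\ge1-\frac1{4n},\qquad|\chi_0^{(j)}|\le C_jn^j.$$

Then $\int\chi\ge\frac12$.

Exchanging the two particles of pair $i$ is an isometry that preserves the weight. Under it, $\theta_SH$ is odd if $i\in S$ and even otherwise. For $S\ne S'$, the function $\nabla\theta_SH\cdot\nabla\theta_{S'}H$ is therefore odd under some exchange. So the fields $\theta_SX_H$ are orthogonal.

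*Step 3: norms.* The polynomial $F$ is nonzero and odd under the exchange of $\zeta_1$ and $\zeta_2$. So for some $c$, its derivative $F_1=(\partial_{\zeta_{1,c}}-\partial_{\zeta_{2,c}})F/\sqrt2$ is nonzero. We have

$$|\theta_SX_H|\ge|\Delta_{i_1,c}\theta_SH|=N^{-r/2}|F_1(u,z_S)|.$$

Since $N>2r$, the components of $(u,z_S)$ are linearly independent forms. Hence the norms of the fields $\theta_SX_H$ have a positive lower bound $\kappa$.

Now suppose that $U$ and $f$ are fixed. Under the normalized weight, the coordinates are independent, symmetric and identically distributed. By the central limit theorem, the law of $(u,z_S)$ converges as $N\to\infty$ to a law with a density. Fatou's lemma gives $\liminf\mathbb E F_1^2>0$. So we can take $\kappa^2\ge c_*N^{-r}$ with $c_*>0$ independent of $N$.

*Step 4: conclusion.* Apply Lemma 11 with $e=r$ and $D=d^2$. It gives $\epsilon_0>0$ such that $\|Y-X_H\|<\epsilon_0$ forces $\rho\ge M/2$. Lemma 10 then gives

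$$k\,(2\nu N)^{r-\lceil r/m\rceil}\ge\tfrac12(N/3r)^r,$$

which implies the stated bound on $k$.

For fixed $U$ and $f$, the product $M\kappa^2$ is bounded below. So in the Gaussian case, $\epsilon_0$ can be chosen independent of $N$. On the cube, $M$, $\kappa^{-1}$ and $\Lambda$ are bounded by powers of $N$, so we can take $\epsilon_0=N^{-C}$. ∎

Apply Lemma 12 to the vector field of $\mathcal B^{m-1}$. Together with Theorem 3, this proves the first two inequalities in (3) and part 2 of Theorem 5.

### B.2 The Upper Bound

Put $a=\lceil r/m\rceil$. In this subsection, "bounded" and $O(\cdot)$ refer to constants that depend only on $\nu,d,m,\lambda$.

We use the fact that the powers of linear forms of degree at most $D$ span the polynomials of degree at most $D$ (Pinkus, 2015, Proposition 5.19). Fix such a basis for each degree and number of variables. A polynomial of bounded degree in boundedly many linear forms is then a sum of boundedly many ridge polynomials. Call a polynomial *short* if it is a sum of $O(N^a)$ ridge polynomials of bounded degree.

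*Step 1: products of short polynomials.* Each monomial of $U$ contains at most $r$ factors from $y$. Divide these into $m$ groups, possibly empty, of at most $a$ factors each. Put the coefficient and the factors from $u$ in the first group.

Each group expands into at most $N^a$ terms. Each term depends only on $u$ and on at most $a$ particles, so each group is short. Thus $H$ is a sum of boundedly many products of $m$ short polynomials.

*Step 2: separating one degree of freedom.* Write $x=(p_1,q_1,x')$, where $(p_1,q_1)$ is one scalar conjugate pair. When a ridge polynomial is expanded in powers of $p_1$ and $q_1$, its coefficients are ridge polynomials in $x'$. Expand every factor from Step 1 in this way, and apply the polarization identity

$$G_1\cdots G_m=\frac1{2^mm!}\sum_{\sigma\in\{\pm1\}^m}\sigma_1\cdots\sigma_m\Big(\sum_j\sigma_jG_j\Big)^m.$$

We obtain

$$H=\sum_{l=1}^tg_l(p_1,q_1)\,G_l(x')^m,$$

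where $t$ and the degrees of the $g_l$ are bounded, and each $G_l$ is a short polynomial in $x'$.

*Step 3: brackets.* Choose polynomials $v_l(p_1,q_1)$ with $\partial_{q_1}^{m-1}v_l=g_l$ by termwise integration. Put $P_l=p_1G_l$ and $Q_l=v_lG_l$. Each is a sum of $O(N^a)$ polynomials in three linear forms, so each is short.

The function $G_l$ Poisson commutes with $p_1$, with $q_1$ and with itself. Hence $\{P_l,vG_l^j\}=(\partial_{q_1}v)G_l^{j+1}$ for every $v=v(p_1,q_1)$. It follows that

$$H=\sum_{l=1}^t\underbrace{\{P_l,\{P_l,\dots,\{P_l}_{m-1},Q_l\}\dots\}\}.\tag{5}$$

*Step 4: the network.* The ridge terms of each $P_l$ form a P-SympNet of depth $O(N^a)$ whose first BCH term is $P_l$. The same holds for $Q_l$. By (5), $H$ is a Lie polynomial of weight $m$ in the first BCH terms of these $2t$ networks, and this Lie polynomial depends only on $t$ and $m$.

Apply Lemma 9 with $T=m\lambda$ and put $\Phi_h=\Psi(h^{1/m})$. This network has $O(N^a)$ layers of size $h^{1/m}$. Its distance from $\phi_h^H$ on a compact set is at most a constant times $h^\lambda$, and $\mathcal E=0$ by (4). All degrees that occur are bounded in terms of $d$ and $m$. This proves the last inequality in (3) and part 1 of Theorem 5. ∎

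## Appendix C. Proof of Theorem 6

**Lemma 13.** Suppose that $\ell=\ell(\Phi)\le1$. Let $\mathrm{id}+R$ be the Taylor polynomial of order $m$ of $\Phi(s)$ about $s=0$, evaluated at $s=1$. Then $R$ is $(k,m)$-sparse, and on the cube

$$|\Phi-\mathrm{id}-R|\le C(m)\,\ell^{m+1}.$$

*Proof.* By (2), the coefficient of $s^j$ for $j\ge1$ is a combination of the fields $L_{A_{i_1}}\cdots L_{A_{i_j}}\mathrm{id}$. Each depends on at most $j$ of the linear forms, so $R$ is sparse.

For $0\le s\le1$, let $x_i(s)$ be the image of a point of the cube under the first $i$ layers of $\Phi(s)$. Then

$$x_i=x_{i-1}+s\,\alpha_i'(w_i^Tx_{i-1})Jw_i,$$

and $|x_i|\le\sqrt n+1$. We claim that $|\partial_s^jx_i|\le C(j)\ell^j$ for $1\le j\le m+1$. Assuming the claim for lower orders, the product and chain rules give

$$|\partial_s^jx_i|\le(1+\ell_i)\,|\partial_s^jx_{i-1}|+C'(j)\,\ell_i\,\ell^{j-1}.$$

Since $\partial_s^jx_0=0$ and $\prod_i(1+\ell_i)\le3$, the claim follows for $j$. The case $j=m+1$ bounds the Taylor remainder. ∎

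*Proof of Theorem 6.* Below, $C$ denotes constants independent of $N$ and $h$. Within distance one of the cube, $X_H$ and its Jacobian are bounded by $N^C$. So for $C_1$ large enough,

$$|\phi_h^H-\mathrm{id}-hX_H|\le N^Ch^2$$

on the cube. Choose $C_0$ with $2N^{-C_0}<\epsilon_0$, where $\epsilon_0$ is given by Lemma 12. Since $\gamma(m+1)>1$, we can then choose $C_1$ so that $h\le N^{-C_1}$ implies

$$C(m)h^{\gamma(m+1)}+N^Ch^2\le N^{-C_0}h.\tag{6}$$

Let $\Phi$ satisfy the two conditions of the theorem. Lemma 13 and (6) give $\|R/h-X_H\|\le2N^{-C_0}<\epsilon_0$. Lemma 12 now gives the lower bound.

For the upper bound, take the network of Appendix B.2 with $\lambda=2$. For fixed $U$ and $f$, its construction starts from the coordinates of $x$ and $u$, which are linear forms of norm one. It applies to each term a bounded number of fixed polynomial identities.

Every layer therefore has a Hamiltonian $h^{1/m}\beta(v^Tx)$, where $|v|$, the degree of $\beta$ and the coefficients of $\beta$ are bounded independently of $N$. Hence $\ell\le N^Ch^{1/m}$. Since $\gamma<1/m$, this is at most $h^\gamma$ after increasing $C_1$.

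For this network, $R=hX_H$ by (4). Lemma 13 and (6) give the required accuracy. ∎

## Appendix D. Proof of Theorem 7

*Lower bound.* Put $e=\lfloor n/2\rfloor$, and let $\theta_S=\prod_{i\in S}\partial_{q_i}$ for sets $S$ of size $e$. There are $M=\binom ne\ge2^n/(n+1)$ such sets, and $\theta_SH=\prod_{i\notin S}q_i$.

Reflections of the coordinates show that the fields $\theta_SX_H$ are orthogonal, for both weights of Lemma 12. In the Gaussian case, they have squared norm $n-e$, and $\|X_H\|^2=n$.

Let $Y$ be the vector field of $\mathcal B^{m-1}$ for a network of depth $k$. Since $\binom{n-1}{e}=M(n-e)/n$, Lemma 10 and part 1 of Lemma 11 give

$$\frac{\|Y-X_H\|^2}{\|X_H\|^2}\ge1-\frac{k^m(e+1)^{m-1}}{M}\ge1-\frac{k^m(n+1)^m}{2^n}.$$

On the cube, part 2 of Lemma 11 gives $k^m(e+1)^{m-1}\ge M$ for all sufficiently small tolerances. These are the claimed lower bounds for $B_m$, and Theorem 3 transfers them to $K_\gamma$.

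*Upper bound.* Divide $q_2,\dots,q_n$ into $m$ groups, possibly empty, of at most $n/m+1$ variables each. Let $G_j$ be the product of the $j$th group. Then

$$H=\big\{p_1G_1,\big\{p_1G_2,\dots,\{p_1G_{m-1},\,q_1^mG_m/m!\}\dots\big\}\big\}.\tag{7}$$

A monomial $z^by_1\cdots y_j$ is a sum of at most $(b+1)2^j$ ridge polynomials. To see this, following Fischer (1994), consider

$$\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\,(tz+\sigma_1y_1+\dots+\sigma_jy_j)^{b+j}.$$

Only terms that are odd in every $y_i$ survive. The sum is therefore a polynomial of degree $b$ in $t$, whose leading coefficient is a nonzero multiple of $z^by_1\cdots y_j$. A finite difference of order $b$ in $t$ extracts this coefficient.

So each of the $m$ entries of (7) is the first BCH term of a P-SympNet of depth at most $2(m+1)2^{n/m}$. Lemma 9 and (4), with $s=h^{1/m}$, give a family of depth at most $C(m)2^{n/m}$ with layers of size $h^{1/m}$ and $\mathcal E=0$. ∎

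The lower bound for the toy example of Section 1.1 follows in the same way. Take $m=1$, $e=2$ and the $\binom{n-1}{2}$ derivatives $\partial_{q_i}\partial_{q_j}G^2=8q_iq_j$ with $2\le i<j\le n$. Lemmas 10 and 11, with Theorem 3, force $k\ge\binom{n-1}2$ for all sufficiently small tolerances.
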